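\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\Ssep}{S^{\mathrm{sep}}}
\newcommand{\Sfix}{S^{\mathrm{fix}}}
\newcommand{\Sad}{S^{\mathrm{ad}}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\hb}{\mathsf{h}}
\newcommand{\db}{\mathsf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\onecolumn

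\title{Minimum Storage for Sequential Massive Random Access\\ at Optimal Transmission Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the total storage needed for Sequential Massive Random Access (SMRA), in which a server answers requests for correlated sources by copying stored bits. Dupraz, Maugey, Roumy and Kieffer showed that every request can be served at its conditional entropy, and found the optimal storage rate when each source has its own file. We let the sources share stored bits, and seek the least total storage that keeps all these transmission rates. For arbitrary finite-alphabet i.i.d.\ sources and data-independent extraction, it is the value of a single-letter linear program built on G\'acs--K\"orner common parts, and a strong converse holds. For i.i.d.\ sources with full support, and for stationary ergodic Markov or hidden Markov sources under a positivity condition, it is the value of a covering program. For these sources we prove that adaptive extraction, in which each address depends on the bits already read, does no better. If moreover the client remembers only one source, the optimum is the weight of a maximum matching, and can be arbitrarily close to half of the known rate. Without full support, the gain can be unbounded and adaptive extraction can help. We also give a zero-error code that attains the i.i.d.\ rates without knowing the statistics.
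\end{abstract}

\begin{IEEEkeywords}
Massive Random Access, Lossless Source Coding, Side Information, Common Information, Adaptive Bit Probes.
\end{IEEEkeywords}

\section{Introduction}

A multiview video or the archive of a sensor network consists of many correlated items, of which a client visits only a few. Compressing the items together saves space. However, a server with many clients cannot decompress and compress the data again for each of them. It can only select some of the stored bits and send them.

Dupraz, Maugey, Roumy and Kieffer~\cite{DMRK} formalized this situation as \emph{Sequential Massive Random Access} (SMRA). Their main theorem states that a client who holds the source $X_{(j)}$ can obtain the source $X_{(k)}$ at rate $H(X_{(k)}|X_{(j)})$, as if the server could re-encode. The file that represents $X_{(k)}$ then has rate $\max_j H(X_{(k)}|X_{(j)})$, where $j$ ranges over the possible previous requests. Neither rate can be lowered for a code that keeps one file per source. The later studies known to us~\cite{DMRK18,DRMK19,MRDK20} also account for storage source by source.

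Nothing in the operation of the server requires separate files, and one stored bit may be useful to requests for different sources. The question raised in the introduction of~\cite{DMRK}, of how much must be stored if transmission is to remain efficient, is therefore answered there only for a restricted class of codes. Here we answer it for arbitrary joint encoders.

\subsection{Overview of the main contributions}
All sources have finite alphabets, and every request is to be served losslessly at its conditional entropy.
\begin{enumerate}
\item \emph{Minimum storage for all i.i.d.\ sources, with fixed extraction:} when the addresses that are read depend only on the request, as in~\cite{DMRK}, Theorem~\ref{th:iid} gives the minimum total storage as a single-letter linear program. It covers any navigation graph and any client memory, and its converse holds at every error probability below one. The main theorem of~\cite{DMRK} is the case where all requests ask for the same source. The gain over separate files can be linear in the number of sources.

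\item \emph{Minimum storage for positive sources, with adaptive extraction:} Theorem~\ref{th:pos} treats i.i.d.\ sources with full support and a class of sources with temporal memory. Its converse allows each address to depend on the bits already read and on the client's side information, and so covers pointers and data-dependent layouts. With one source in memory, the optimum is a maximum weight matching (Corollary~\ref{cor:match}). The main tool is an inequality for disjoint random sets, Lemma~\ref{lem:disjoint}. An example shows that positivity cannot be dropped.

\item \emph{Unknown statistics and zero error:} Theorem~\ref{th:univ} attains the rates of Theorem~\ref{th:iid}, evaluated at the empirical distribution, on every input. It uses variable-length storage and $O(\log n)$ additional bits at blocklength $n$.
\end{enumerate}
We do not determine the general trade-off for transmission rates above the conditional entropies.

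\subsection{Related problems}
With fixed extraction, our problem is a Gray--Wyner network~\cite{GW} with side information and one link for each set of receivers. The two-receiver network with side information is studied in~\cite{Timo}. Nayak, Ramaswamy and Rose~\cite{NRR} posed the trade-off between storage and retrieval without side information, and grouped the stored bits by the set of queries that read them. We use the same grouping. Drawing an independent bin index for each set of receivers is the power binning of Viswanatha, Akyol and Rose~\cite{VAR}. We apply it to the common parts of G\'acs and K\"orner~\cite{GK} and prove that the resulting code is optimal. The converse uses an entropy inequality of the kind found in~\cite{MMRV,CMT}, and the change of measure of~\cite{GE,TW}.

The closest exact result for many receivers is due to Natarajan, Krishnan, Lalitha and Dau~\cite{NKLD}. It concerns index coding with independent uniform messages and fixed queries, and is recalled in Section~\ref{sec:soa}. Adaptive access to correlated files is studied by Viola, Weinstein and Yu~\cite{VWY}, in the different regime of many short files.

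Lemma~\ref{lem:disjoint} is related to reverse hypercontractivity~\cite{MOS}, by which two large sets are hit together with non-negligible probability by a pair of sequences with full support. We need a form of this statement that survives $o(n)$ bits of arbitrary advice. Its proof borrows the conditioning on a random sample from~\cite{Mon,RT}, and the gradual disclosure of coordinates from localization arguments~\cite{CE}.

\subsection{Notations}
The sources are $X_{(1)},\ldots,X_{(L)}$, over a finite alphabet $\Xc$, and $X_{\Ec}$ collects those with index in $\Ec$. The vector of all $L$ symbols at time $t$ is $\xi_t$. A superscript $n$ denotes times $1$ to $n$, and $\lb 1,n\rb=\{1,\ldots,n\}$. The length of a word $T$ is $|T|$. Information is measured in bits, except where stated. The binary entropy and the binary divergence, in nats, are $\hb$ and $\db$.

\section{Joint SMRA problem}
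\label{sec:problem}

\subsection{Graph-based description of the requests}
A \emph{request} is a pair $q=(k_q,\Ec_q)$ with $\Ec_q\subseteq\lb 1,L\rb\setminus\{k_q\}$. It describes a client who wants $X_{(k_q)}^n$ and holds $X_{\Ec_q}^n$. We fix a nonempty set $\Qc$ of requests, which does not depend on $n$.

In~\cite{DMRK}, the requests come from a directed navigation graph on $\{0,\ldots,L\}$, whose root $0$ stands for a constant source. If the client remembers \emph{one source}, each edge $(j,k)$ gives the request $(k,\{j\})$, or $(k,\emptyset)$ when $j=0$. If the memory is unbounded, $\Ec_q$ is the set of sources visited on a path to $k_q$. Our theorems hold for every $\Qc$.

The sources are always jointly stationary and ergodic. We write
\begin{equation}
Y_q=X_{\Ec_q},\qquad Z_q=X_{\Ec_q\cup\{k_q\}},\qquad h_q=\lim_{n\to\infty}\frac1n H(Z_q^n|Y_q^n).
\end{equation}
Thus $Y_q$ and $Z_q$ are what the client knows before and after the request. For i.i.d.\ sources, $h_q=H(X_{(k_q)}|Y_q)$.

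\subsection{Coding scheme definition for joint SMRA}

\begin{definition}[Joint SMRA code]\label{def:code}
A joint SMRA code of blocklength $n$ with $m$ stored bits has three parts.
\begin{itemize}
\item The \emph{offline encoder} maps $\xi^n$ to a string in $\{0,1\}^m$.
\item The \emph{online extractor} is a binary decision tree for each $q\in\Qc$ and each value of $Y_q^n$. Every internal node carries an address in $\lb1,m\rb$, and no address occurs twice on a path. The bit stored at that address is sent, and it selects the next node. We denote by $T_q$ the word sent and by $\Ic_q$ the set of addresses read.
\item The \emph{decoder} of $q$ estimates $X_{(k_q)}^n$ from $(T_q,Y_q^n)$.
\end{itemize}
The extraction is \emph{fixed} if the list of addresses depends only on $q$. In general it is called \emph{adaptive}.
\end{definition}

In the adaptive case the client may name the addresses at no cost. This only strengthens the converse.

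\begin{definition}[Achievable rates]\label{def:rates}
Let $P^n_{error}$ be the probability that some decoder is wrong. The tuple $(S,(R_q)_{q\in\Qc})$ is \emph{achievable} if a sequence of codes satisfies $P^n_{error}\to0$, $\limsup m/n\le S$, and $\limsup \EE|T_q|/n\le R_q$ for all $q$.
\end{definition}

Given $Y_q^n$, the possible words $T_q$ form a prefix-free set. So if $P^n_{error}\to0$, Fano's inequality gives
\begin{equation}\label{eq:fano}
\EE|T_q|\ \ge\ H(T_q|Y_q^n)\ \ge\ H(T_q|Y_q^n)-H(T_q|Z_q^n)\ \ge\ nh_q-o(n).
\end{equation}
The best transmission rates are therefore $R_q=h_q$. We denote by $\Sad$ the infimum of the $S$ for which $(S,(h_q)_q)$ is achievable, and by $\Sfix$ the same infimum over codes with fixed extraction.

\section{State of the art results in the joint framework}
\label{sec:soa}

\subsection{One file per source}
Theorems 5, 6 and 20 of~\cite{DMRK}, which build on~\cite{Sgarro,Draper}, concern codes in which requests for different sources read disjoint sets of bits. Their total storage rate is
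\begin{equation}
\Ssep=\sum_{k=1}^L\ \max_{q\in\Qc:\,k_q=k}h_q ,
\end{equation}
where an empty maximum is zero. Hence $\Sad\le\Sfix\le\Ssep$.

\subsection{Shared bits in special cases}
Consider two i.i.d.\ sources. If each is requested without side information, then $\Sfix=H(X_{(1)})+H(X_{(2)})-H(K)$, where $K$ is their common part~\cite{GK,AK}. If each is requested by a client who holds the other, the sum of two bin indices serves both, and the storage rate is the larger of the two conditional entropies~\cite{WWW}.

Suppose next that the sources are independent and uniform, with one request each. For zero-error codes with fixed extraction in which each client reads exactly $n$ symbols, the least storage rate is a fractional chromatic number~\cite[Th.~1]{NKLD}. The proof shows that clients in conflict read disjoint addresses. The converse of Theorem~\ref{th:pos} follows this outline, with a new argument for the disjointness.

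\section{Optimal storage rate with fixed extraction}
\label{sec:iid}

In this section the $\xi_t$ are i.i.d.\ with law $P$ and support $\Omega\subseteq\Xc^L$.

\begin{definition}[Common parts]
Let $A\subseteq\Qc$ be nonempty. Join $x,x'\in\Omega$ when $Z_q(x)=Z_q(x')$ for some $q\in A$. The \emph{common part} $K_A$ is the connected component that contains $\xi$. We put $\Ac_q=\{A\subseteq\Qc:q\in A\}$, and $K_\Fc=(K_A)_{A\in\Fc}$ for $\Fc\subseteq\Ac_q$.
\end{definition}

For each $q\in A$, the variable $K_A$ is a function of $Z_q$. The variables $K_{\{q\}}$ and $Z_q$ determine each other.

\begin{theorem}[Arbitrary i.i.d.\ sources, fixed extraction]\label{th:iid}
Let $S^*(P)$ be the minimum of $\sum_A r_A$ over the numbers $r_A\ge0$, $\emptyset\ne A\subseteq\Qc$, such that for all $q\in\Qc$,
\begin{subequations}\label{eq:lp}
\begin{align}
\sum_{A\in\Ac_q}r_A&=h_q,\label{eq:lpa}\\
\sum_{A\in\Fc}r_A&\le H(K_\Fc|Y_q)\qquad\text{for all }\Fc\subseteq\Ac_q.\label{eq:lpb}
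\end{align}
\end{subequations}
Then $\Sfix=S^*(P)$. Moreover, let $\epsilon<1$ and $\kappa\ge0$. Every code with fixed extraction, $P^n_{error}\le\epsilon$, and $|\Ic_q|\le nh_q+\kappa$ for all $q$ satisfies
\begin{equation}\label{eq:strong}
m\ \ge\ nS^*(P)-C\kappa-C_\epsilon\sqrt n ,
\end{equation}
where $C$ depends only on $(P,\Qc)$, and $C_\epsilon$ only on $(P,\Qc,\epsilon)$.
\end{theorem}

\textit{Remark:} The number $r_A$ is the rate of the bits read by exactly the requests in $A$. The program is feasible, as one may take $r_{\{q\}}=h_q$ and all other rates zero. If all requests ask for the same source, every $K_A$ determines that source, so \eqref{eq:lpb} follows from \eqref{eq:lpa}. The minimum is then $\max_q h_q$, attained on a nested family of sets $A$. This recovers Theorems 5 and 20 of~\cite{DMRK}.

\textit{Example:} Let $p\ge L\ge2$ with $p$ prime, let $U,U'$ be independent and uniform on $\mathbb F_p$, and put $X_{(k)}=U+kU'$. Navigation starts at source $1$, all moves between sources are allowed, and one source is remembered. The sources are pairwise independent, so $h_q=\log p$ and $\Ssep=L\log p$. Storing $X_{(1)}^n$ and $U'^n$ serves every request at rate $\log p$. Hence $\Sfix\le2\log p$.

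\begin{IEEEproof}
\textbf{Achievability.} Let $(r_A)$ be optimal, and put $\gamma=n^{-1/3}$.

\emph{Random code generation and encoding.} For each $A$, give every value of $K_A^n$ an independent uniform index of $\lceil n(r_A+2\gamma)\rceil$ bits. The encoder stores the index of each $K_A^n$. Request $q$ reads the indices with $A\in\Ac_q$. The rates tend to $S^*(P)$ and $h_q$.

\emph{Decoding.} Call a value $z^n$ of $Z_q^n$ a candidate if it has positive probability, agrees with the side information $y^n$, and satisfies
\[
P^n\big(z^n\,\big|\,y^n,K_\Fc^n(z^n)\big)\ge 2^{-n(H(Z_q|Y_q,K_\Fc)+\gamma)}\qquad\text{for all }\Fc\subseteq\Ac_q.
\]
The decoder looks for a unique candidate that has the received indices.

\emph{Probability of error.} By Chebyshev's inequality, the true sequence is a candidate with probability tending to one. For a wrong candidate, let $\Fc$ be the family of $A\in\Ac_q$ for which it gives the true value of $K_A^n$. Then $\{q\}\notin\Fc$. At most $2^{n(H(Z_q|Y_q,K_\Fc)+\gamma)}$ candidates have a given $\Fc$. Each has the received indices with probability at most $2^{-n(2\gamma+\sum_{A\in\Ac_q\setminus\Fc}r_A)}$. By \eqref{eq:lp},
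\begin{equation}\label{eq:sw}
\sum_{A\in\Ac_q\setminus\Fc}r_A\ \ge\ h_q-H(K_\Fc|Y_q)=H(Z_q|Y_q,K_\Fc).
\end{equation}
Each of the finitely many pairs $(q,\Fc)$ thus contributes at most $2^{-n\gamma}$ to the average error probability. So some sequence of deterministic codes has $P^n_{error}\to0$.

\textbf{Converse.} We first show that a variable nearly determined by each $Z_q^n$, $q\in A$, is nearly determined by $K_A^n$. Put $p_{\min}=\min_{x\in\Omega}P(x)$ and $C_0=|\Omega|^2/p_{\min}^2$.

\begin{lemma}\label{lem:gk}
Let $\Pt$ be a law on $\Omega^n$, with entropies denoted by $\Ht$. For every function $W$ of $\xi^n$ and every nonempty $A\subseteq\Qc$,
\[
\Ht(W|K_A^n)\le C_0\sum_{q\in A}\Big(\Ht(W|Z_q^n)+D(\Pt\|P^n)\Big).
\]
\end{lemma}

\begin{IEEEproof}
For a law $\mu$ and a function $U$ on $\Omega$, let $D_U(\mu)=\sum_x\mu(x)\log\frac{\mu(x|U(x))}{P(x|U(x))}$. We claim that
\begin{equation}\label{eq:single}
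D_{K_A}(\mu)\le C_0\sum_{q\in A}D_{Z_q}(\mu).
\end{equation}
Both sides are averages over the values of $K_A$, and the base of the logarithm plays no role. We may thus assume that there is one component, and use nats. Put $f=\mu/P$. Pinsker's inequality gives $\EE_P|f-\EE_P[f|Z_q]|\le\sqrt{2D_{Z_q}(\mu)}$. Hence $|f(x)-f(x')|\le\sqrt{2D_{Z_q}(\mu)}/p_{\min}$ whenever $Z_q(x)=Z_q(x')$. Any two points are joined by fewer than $|\Omega|$ such steps, so
\[
D(\mu\|P)\le\mathrm{Var}_P(f)\le\tfrac14(\max f-\min f)^2\le C_0\max_{q\in A}D_{Z_q}(\mu).
\]
This proves \eqref{eq:single}.

Now define $d(U)=\EE_{\Pt}[-\log P^n(\xi^n|U^n)]-\Ht(\xi^n|W,U^n)$. The difference $d(U)-\Ht(W|U^n)$ is the conditional divergence between $\Pt$ and $P^n$ given $U^n$, so it lies in $[0,D(\Pt\|P^n)]$. Let $\mu_t$ be the law of $\xi_t$ given $(W,K_A^n,\xi^{t-1})$ under $\Pt$. The chain rule gives
\[
d(K_A)=\sum_{t=1}^n\EE_{\Pt} D_{K_A}(\mu_t),\qquad d(Z_q)\ge\sum_{t=1}^n\EE_{\Pt} D_{Z_q}(\mu_t)\quad(q\in A).
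\]
The inequality uses $\Ht(\xi_t|W,Z_q^n,\xi^{t-1})\le\Ht(\xi_t|W,K_A^n,\xi^{t-1},Z_{q,t})$. Applying \eqref{eq:single} to each $\mu_t$ yields $d(K_A)\le C_0\sum_{q\in A}d(Z_q)$, and the lemma follows.
\end{IEEEproof}

\emph{Change of measure.} Take a code as in the theorem. Consider the event that all decoders are right and that
\[
\big|-\log P^n(K_\Fc^n|Y_q^n)-nH(K_\Fc|Y_q)\big|\le c\sqrt n\qquad\text{for all }q\text{ and }\Fc\subseteq\Ac_q .
\]
By Chebyshev's inequality, it has probability at least $(1-\epsilon)/2$ for some $c=c(P,\Qc,\epsilon)$. Let $\Pt$ be $P^n$ conditioned on this event. Then $D(\Pt\|P^n)\le d_0:=\log\frac2{1-\epsilon}$. The same bound holds for conditional divergences, so
\begin{equation}\label{eq:close}
\big|\Ht(K_\Fc^n|Y_q^n)-nH(K_\Fc|Y_q)\big|\le c\sqrt n+d_0 .
\end{equation}
Under $\Pt$ the decoders never fail. Taking $\Fc=\{\{q\}\}$ in \eqref{eq:close}, we get
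\[
nh_q-c\sqrt n-d_0\le\Ht(Z_q^n|Y_q^n)=\Ht(T_q|Y_q^n)-\Ht(T_q|Z_q^n)\le\Ht(T_q|Y_q^n)\le|\Ic_q|\le nh_q+\kappa .
\]
With $\Delta=\kappa+c\sqrt n+d_0$, it follows that
\begin{equation}\label{eq:three}
\Ht(T_q|Z_q^n)\le\Delta,\qquad \Ht(T_q|Y_q^n)\ge|\Ic_q|-\Delta,\qquad \big||\Ic_q|-nh_q\big|\le\Delta .
\end{equation}

\emph{Grouping of the stored bits.} Let $W_A$ consist of the bits read by exactly the requests in $A$, and let $m_A$ be their number. Lemma~\ref{lem:gk} and the first bound in \eqref{eq:three} give $\Ht(W_A|K_A^n)\le2C_0|\Qc|\Delta$. Deleting a bit from $T_q$ lowers its entropy by at most one. So for $\Fc\subseteq\Ac_q$, the second bound in \eqref{eq:three} and \eqref{eq:close} give
\[
\sum_{A\in\Fc}m_A\le\Ht\big((W_A)_{A\in\Fc}\big|Y_q^n\big)+\Delta
\le\Ht(K_\Fc^n|Y_q^n)+\sum_{A\in\Fc}\Ht(W_A|K_A^n)+\Delta\le nH(K_\Fc|Y_q)+C_1\Delta,
\]
where $C_1=2+2^{|\Qc|}C_0|\Qc|$. Together with the third bound, this shows that $r_A=m_A/n$ satisfies every constraint in \eqref{eq:lp} to within $C_1\Delta/n$.

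\emph{Duality.} By linear programming duality, there are reals $\lambda_q$ and $\lambda_{q,\Fc}\ge0$, depending only on $(P,\Qc)$, such that every nonnegative vector $(r_A)$ satisfies
\[
\sum_Ar_A\ge S^*(P)+\sum_q\lambda_q\Big(\sum_{A\in\Ac_q}r_A-h_q\Big)-\sum_{q,\Fc}\lambda_{q,\Fc}\Big(\sum_{A\in\Fc}r_A-H(K_\Fc|Y_q)\Big).
\]
Hence $m\ge\sum_Am_A\ge nS^*(P)-C\Delta$, which gives \eqref{eq:strong}. Taking $\kappa=o(n)$ shows that $\Sfix\ge S^*(P)$.
\end{IEEEproof}

\section{Optimal storage rate with adaptive extraction}
\label{sec:adaptive}

With adaptive extraction, a client does not know which of its bits the other clients read. The shared bits then need not be a function of any common part, and the preceding converse can fail.

\textit{Example:} Let $B$ be uniform on $\{0,1\}^4$, and let $E_1,E_2$ be uniform on $\lb1,4\rb$, all independent. Each of the two i.i.d.\ sources $X_{(k)}=(E_k,(B_i)_{i\ne E_k})$ has entropy $5$ and is requested without side information. Changing $E_1$, changing $E_2$, or flipping $B_{E_1}$ leaves one source unchanged. These moves connect the support, so the common part is constant and Theorem~\ref{th:iid} gives $\Sfix=10$. Yet the encoder can store $(E_1,E_2,B)$ in $8$ bits, and client $k$ can read $E_k$ and then the three bits it needs. So $\Sad\le8$.

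We now show that no such gap exists for sources with full support.

\subsection{Block-positive sources, known statistics}

\begin{definition}[Block-positive sources]\label{def:pos}
Jointly stationary and ergodic sources are \emph{block-positive} if for every $\delta>0$ there is $\rho\in(0,1)$ with the following property. For all large $n$, there are disjoint sets $\Bc_1,\ldots,\Bc_N\subseteq\lb1,n\rb$ and a finite random variable $\Theta$, jointly distributed with $\xi^n$, such that
\begin{itemize}
\item $H(\Theta)\le\delta n$, and $\Theta$ determines the symbols at all times outside these sets;
\item given $\Theta$, the blocks $\xi_{\Bc_1},\ldots,\xi_{\Bc_N}$ are independent, and $\xi_{\Bc_t}$ takes every value in $(\Xc^L)^{\Bc_t}$ with probability at least $\rho$.
\end{itemize}
\end{definition}

Three standard classes are block-positive.
\begin{enumerate}
\item For i.i.d.\ sources with full support, take $\Theta$ constant and blocks of length one.
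\item Let $(\xi_t)$ be a stationary Markov chain on $\Xc^L$ with all transition probabilities at least $p>0$. Take $\Theta=(\xi_b,\xi_{2b},\ldots)$, the remaining intervals as blocks, and $\rho=p^b$.
\item Let $(\xi_t)$ be emitted by a stationary irreducible finite hidden Markov chain, with all emission probabilities at least $p>0$. Cut time into intervals of length $b$, the last one possibly shorter. Let $\Theta$ list the hidden states at their starting times, and take $\rho=p^b$.
\end{enumerate}
In the last two cases $H(\Theta)=O(n/b)$, so it suffices to take $b$ large.

We say that a request $q$ \emph{can use} a set $\Cc\subseteq\lb1,L\rb$ if $k_q\in\Cc\subseteq\Ec_q\cup\{k_q\}$.

\begin{theorem}[Block-positive sources, adaptive extraction]\label{th:pos}
Define
\begin{equation}\label{eq:cover}
S^\circ=\min\Big\{\sum_\Cc w_\Cc\ :\ w_\Cc\ge0,\ \ \sum_{\Cc:\ q\text{ can use }\Cc}w_\Cc\ge h_q\ \text{ for all }q\in\Qc\Big\}.
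\end{equation}
For all jointly stationary and ergodic sources, $\Sfix\le S^\circ$. If the sources are block-positive, then
\[
\Sad=\Sfix=S^\circ .
\]
\end{theorem}

\begin{IEEEproof}
\textbf{Achievability.} Let $(w_\Cc)$ be optimal and let $\gamma>0$.

\emph{Random code generation and encoding.} For each nonempty $\Cc$ and each $k\in\Cc$, draw an independent uniformly random map $f_{\Cc,k}$ from $\Xc^n$ to words of $\lceil n(w_\Cc+2\gamma)\rceil$ bits. For each $\Cc$, store $\bigoplus_{k\in\Cc}f_{\Cc,k}(X^n_{(k)})$. Request $q$ reads a fixed selection of $\lceil n(h_q+2\gamma)\rceil$ bits from the words of the sets that it can use. By \eqref{eq:cover} there are enough such bits.

\emph{Decoding and probability of error.} The client cancels the terms with $k\ne k_q$, and is left with a uniformly random bin index of $X^n_{(k_q)}$. It searches among the sequences whose probability given $Y_q^n$ is at least $2^{-n(h_q+\gamma)}$. By the Shannon--McMillan--Breiman theorem, applied to $Z_q$ and $Y_q$, the true sequence is among them with probability tending to one. Another one has the same index with probability at most $2^{-n\gamma}$. Letting $\gamma\to0$ slowly gives $\Sfix\le S^\circ$.

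\textbf{Converse.} Take a sequence of adaptive codes that achieves $(S,(h_q)_q)$. Then $m=O(n)$, and we may assume $m\ge1$. By \eqref{eq:fano},
\begin{equation}\label{eq:tight}
\EE|T_q|=nh_q+o(n),\qquad H(T_q|Y_q^n)=nh_q+o(n),\qquad H(T_q|Z_q^n)=o(n).
\end{equation}
Call an ordered pair $(q,q')$ a \emph{conflict} if $k_q\notin\Ec_{q'}\cup\{k_{q'}\}$. We will show that
\begin{equation}\label{eq:overlap}
\EE|\Ic_q\cap\Ic_{q'}|=o(n)\qquad\text{for every conflict }(q,q').
\end{equation}
The starting point is that two clients never find different values at the same address. We exploit this through the following lemma, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:disjoint}
For all $\rho,\delta\in(0,1)$ there is a constant $C(\rho,\delta)$ with the following property, in which all random variables are finite. Suppose that, given $\Gamma$, the pairs $(U_t,U'_t)$, $1\le t\le N$, are independent, and that the $t$-th pair takes every value of its product alphabet $\mathcal U_t\times\mathcal U'_t$ with probability at least $\rho$. Let $\av,\bv\in\{0,1\}^m$ be random vectors with $a_ib_i=0$ for all $i$, and let $\Delta\ge1$ satisfy
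\[
H(\av|U^N,\Gamma)+H(\bv|U'^N,\Gamma)\le\Delta .
\]
Then there is a function $V$ of $(\av,\bv)$ with $H(V)\le C(\rho,\delta)\Delta$ such that
\[
\frac1m\sum_{i=1}^m\EE\big[\PP(a_i=1|\Gamma,V)\,\PP(b_i=1|\Gamma,V)\big]\le\delta .
\]
\end{lemma}

\emph{Application to a conflict.} Fix a conflict $(q,q')$ and $\delta\in(0,1)$. Take $\rho$, $\Theta$ and the blocks from Definition~\ref{def:pos}, and put $\Gamma=(\Theta,Y_q^n)$. Let $U_t$ be the block $\Bc_t$ of the source $k_q$. Let $U'_t$ be the block $\Bc_t$ of all sources outside $\Ec_q\cup\{k_q\}$, or a constant if there are none. Given $\Theta$, conditioning on $Y_q^n$ acts on each block separately and does not lower the probabilities of the remaining values. So the pairs satisfy the hypothesis of the lemma.

We use vectors of length $2m$, indexed by $(i,\sigma)\in\lb1,m\rb\times\{0,1\}$. Let $a_{i,\sigma}$ indicate that $q$ reads address $i$ and finds $\sigma$. Let $b_{i,\sigma}$ indicate that $q'$ reads address $i$ and finds $1-\sigma$. Then $a_{i,\sigma}b_{i,\sigma}=0$.

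The vector $\av$ is a function of $(T_q,Y_q^n)$, and $(U^N,\Gamma)$ determines $Z_q^n$. The vector $\bv$ is a function of $(T_{q'},Y_{q'}^n)$. The pair $(U'^N,\Gamma)$ determines all sources except $k_q$, and hence $Z_{q'}^n$, because $(q,q')$ is a conflict. By \eqref{eq:tight}, the lemma applies with $\Delta=o(n)$, and gives $V$ with $H(V)=o(n)$.

Let $\alpha_{i,\sigma}$ be the probability, given $(\Gamma,V)$, that $q$ reads address $i$ and finds $\sigma$. Define $\beta_{i,\sigma}$ in the same way for $q'$. The lemma states that
\begin{equation}\label{eq:cross}
\sum_i\EE[\alpha_{i,0}\beta_{i,1}+\alpha_{i,1}\beta_{i,0}]\le2m\delta .
\end{equation}

\emph{Balance of the extracted bits.} The variable $\Gamma$ determines the decision tree of $q$. Given $(\Gamma,V)$, let $\pi_v$ be the probability of reaching the internal node $v$, and let $\theta_v$ be the probability of then reading a one. We have
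\[
\EE|T_q|=\EE\sum_v\pi_v\le m,\qquad H(T_q|\Gamma,V)=\EE\sum_v\pi_v\frac{\hb(\theta_v)}{\ln 2}.
\]
By \eqref{eq:tight}, these two quantities differ by at most $H(\Theta)+H(V)+o(n)\le\delta n+o(n)$. Pinsker's inequality implies $1-\hb(\theta)/\ln2\ge(1-2\theta)^2/2$. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\sum_i\EE|\alpha_{i,0}-\alpha_{i,1}|\le\EE\sum_v\pi_v|1-2\theta_v|\le\sqrt{2m(\delta n+o(n))}.
\end{equation}

\emph{Size of the overlap.} Put $\alpha_i=\alpha_{i,0}+\alpha_{i,1}$ and $\beta_i=\beta_{i,0}+\beta_{i,1}$. For both values of $\sigma$ we have $\alpha_i\le2\alpha_{i,\sigma}+|\alpha_{i,0}-\alpha_{i,1}|$. Therefore
\[
\alpha_i\beta_i\le2(\alpha_{i,0}\beta_{i,1}+\alpha_{i,1}\beta_{i,0})+|\alpha_{i,0}-\alpha_{i,1}| .
\]
Given $(\Gamma,V)$, both clients read address $i$ with probability at most $\min(\alpha_i,\beta_i)\le\sqrt{\alpha_i\beta_i}$. By \eqref{eq:cross} and \eqref{eq:bias},
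\[
\big(\EE|\Ic_q\cap\Ic_{q'}|\big)^2\le m\sum_i\EE[\alpha_i\beta_i]\le4m^2\delta+m\sqrt{2m(\delta n+o(n))}.
\]
Divide by $n^2$, let $n\to\infty$, and then let $\delta\to0$. This proves \eqref{eq:overlap}.

\emph{Storage rate.} For a given realization, call an address regular if some request reads it and no two of its readers form a conflict. Label it by the set of sources that its readers request. Every reader of a regular address can use its label. Let $nw_\Cc$ be the expected number of regular addresses with label $\Cc$, so that $\sum_\Cc w_\Cc\le m/n$. By \eqref{eq:tight} and \eqref{eq:overlap},
\[
\sum_{\Cc:\ q\text{ can use }\Cc}w_\Cc\ \ge\ \frac1n\EE|\Ic_q|-o(1)=h_q-o(1).
\]
Adding $o(1)$ to each $w_{\{k\}}$ makes this vector feasible in \eqref{eq:cover}. Hence $S\ge S^\circ$.
\end{IEEEproof}

\subsection{One source in the client's memory}

\begin{corollary}\label{cor:match}
Suppose that the sources are block-positive and that the client remembers one source. Let $h_{k|j}$ be the conditional entropy rate of $X_{(k)}$ given $X_{(j)}$. Then
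\begin{equation}\label{eq:match}
\Sad=\Sfix=\max_{\mathcal M}\sum_{(j,k)\in\mathcal M}h_{k|j},
\end{equation}
where $\mathcal M$ ranges over the sets of edges of the navigation graph in which no two edges enter the same vertex and no two edges are opposite. In particular, $\frac12\Ssep\le\Sad\le\Ssep$.
\end{corollary}

\textit{Remark:} Such an $\mathcal M$ is a matching between sources and unordered pairs of vertices, so \eqref{eq:match} is computable in polynomial time from the entropies. When all $h_{k|j}$ are positive, separate files are optimal exactly when each requested source can select a predecessor that maximizes $h_{k|j}$, without any two sources selecting each other.

\begin{IEEEproof}
Only sets of size one or two can be used. The dual of \eqref{eq:cover} thus maximizes $\sum y_{jk}h_{k|j}$ over nonnegative edge weights, subject to $\sum_jy_{jk}\le1$ for $k\ge1$ and $y_{jk}+y_{kj}\le1$ for distinct $j,k\ge1$. Each variable occurs in one constraint of the first kind and at most one of the second. The constraint matrix is a submatrix of the incidence matrix of a bipartite graph, so it is totally unimodular. The dual therefore has an optimal solution with values in $\{0,1\}$, which gives \eqref{eq:match}. For the lower bound, select a heaviest edge into each requested source, and discard the lighter edge of each opposite pair.
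\end{IEEEproof}

\textit{Example:} Consider a row of binary views, i.i.d.\ in time. Let $X_{(1)}$ be uniform and $X_{(k+1)}=X_{(k)}\oplus N_k$, with independent noises of entropies $g_k\in(0,1]$. The client starts at view $1$ and moves one step left or right. The choice $w_{\{1\}}=1$, $w_{\{k,k+1\}}=g_k$ is feasible in \eqref{eq:cover}, and its cost is the joint entropy $1+\sum_kg_k$. No code can store less, because all the views can be decoded in turn from the stored string. The whole achievable region is thus $S\ge1+\sum_kg_k$, $R_q\ge h_q$.

Now let $L$ be odd, with $g_k=\gamma$ for odd $k$ and $g_k=1$ for even $k$. Then $\Ssep=L$, while $\Sad=1+(L-1)(1+\gamma)/2$. The factor $\frac12$ in Corollary~\ref{cor:match} is therefore sharp.

\subsection{Proof of Lemma~\ref{lem:disjoint}}
\label{sec:lemma}

We disclose some of the pairs in small steps, until $U^N$ and $U'^N$ become independent. At that point the average in the lemma must be very small. We show that each step lowers it only slowly, so that it was already small at the start.

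\begin{IEEEproof}
We use nats, in which the hypothesis on $\Delta$ remains true.

\emph{Choice of the constants.} Put $\Lambda=\ln(1/\rho)$, $y^*=e^{8\Lambda}\ln(e^2/\delta)$ and $\phi^*=e^{2-y^*}$. Choose a positive integer $r$, and then a positive integer $M$, such that
\begin{equation}\label{eq:const}
\eta:=\frac\Lambda r\le\frac1{8y^*},\qquad \tau:=\frac{(r+1)\ln3}{M}\le\frac{\eta\phi^*}{8}.
\end{equation}
These numbers depend only on $(\rho,\delta)$, and $\eta<1$.

\emph{Gradual disclosure.} Write $\zeta_t=(U_t,U'_t)$, and let $p_t\in[\rho,1]$ be the probability, given $\Gamma$, of its realized value. In each of $r$ rounds, every pair that is still hidden is disclosed with probability $1-(\rho/p_t)^{1/r}\le\eta$, using fresh independent randomness. Let $\Gamma_s$ consist of $\Gamma$ and the record of the first $s$ rounds.

The procedure treats the pairs separately, so they remain independent given $\Gamma_s$. A pair stays hidden to the end with probability $\rho/p_t$. Given $\Gamma_r$, each hidden pair is therefore uniform on $\mathcal U_t\times\mathcal U'_t$. Thus $I(U^N;U'^N|\Gamma_r)=0$, and
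\begin{equation}\label{eq:end}
I(\av;\bv|\Gamma_r)\le I(U^N;U'^N|\Gamma_r)+H(\av|U^N,\Gamma_r)+H(\bv|U'^N,\Gamma_r)\le\Delta .
\end{equation}

Let $\mathcal S$ contain each $t$ independently with probability $\eta$. Round $s+1$ can be simulated from $(\Gamma_s,\mathcal S,\zeta_{\mathcal S})$. So, for every function $W$ of $(\av,\bv,\Gamma_s)$,
\begin{equation}\label{eq:sdpi}
I(W;\Gamma_{s+1}|\Gamma_s)\le I(W;\zeta_{\mathcal S}|\Gamma_s,\mathcal S)\le\eta\sum_{t=1}^NI(W;\zeta_t|\zeta^{t-1},\Gamma_s)\le\eta H(W|\Gamma_s).
\end{equation}
The middle step is the chain rule, together with $I(W;\zeta_t|\zeta_J,\Gamma_s)\le I(W;\zeta_t|\zeta^{t-1},\Gamma_s)$ for $J\subseteq\lb1,t-1\rb$. This holds because the pairs are independent given $\Gamma_s$.

\emph{Conditioning on a sample.} Let $c_i=(a_i,b_i)$, which takes at most three values, and put $\ell_j=\lceil\Delta\rceil(M+1)^j$. Draw indices $i_1,\ldots,i_{\ell_M+1}$ uniformly from $\lb1,m\rb$, independently of each other and of everything else. From now on, all conditional probabilities and information quantities are also conditioned on these indices. Define
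\[
V_\ell=(c_{i_1},\ldots,c_{i_\ell}),\qquad e_s(\ell)=H(c_{i_{\ell+1}}|\Gamma_s,V_\ell)\in[0,\ln3].
\]
By symmetry of the indices, $e_s$ is nonincreasing. The sums below therefore telescope over $j$, and some $j\in\lb0,M-1\rb$ satisfies
\[
\sum_{s=0}^r\big(e_s(\ell_j)-e_s(\ell_{j+1})\big)\le\tau .
\]
Fix this $j$, and put $V=V_{\ell_j}$ and $\nu=M\ell_j$. Note that
\begin{equation}\label{eq:small}
H(V)\le\nu\tau,\qquad\Delta\le\nu\tau .
\end{equation}

Below, $u$ ranges over the $\nu$ integers with $\ell_j<u\le\ell_{j+1}$. For every $s$, the chain rule gives
\begin{equation}\label{eq:tc}
\sum_uH(c_{i_u}|\Gamma_s,V)-H\big((c_{i_u})_u\big|\Gamma_s,V\big)=\sum_u\big(e_s(\ell_j)-e_s(u-1)\big)\le\nu\tau .
\end{equation}
The left side is the conditional divergence between a joint law and the product of its marginals. By data processing, the bound remains true when each $c_{i_u}$ is replaced by a function of itself. These functions may depend on the conditioning variables.

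Let $F_i^s=\PP(a_i=1|\Gamma_s,V)$ and $G_i^s=\PP(b_i=1|\Gamma_s,V)$. Both are martingales in $s$. Write $\langle\cdot\rangle$ for the expectation combined with the average over $i\in\lb1,m\rb$, and put
\[
\phi_s=\langle F^sG^s\rangle .
\]
It suffices to prove that $\phi_0\le\delta$. Indeed, some fixed choice of the indices then does at least as well as the average, and $V$ takes at most $3^{\ell_M}$ values, where $\ell_M\le2(M+1)^M\Delta$.

\emph{The last round.} Given $(\Gamma_r,V)$, the law of $(a_i,b_i)$ is carried by a set of probability $1-F_i^rG_i^r$ under the product of its marginals. Its mutual information is thus at least $-\ln(1-F_i^rG_i^r)\ge F_i^rG_i^r$. Apply \eqref{eq:tc} to the $a_{i_u}$ and to the $b_{i_u}$, and subadditivity of entropy to the $c_{i_u}$. This gives
\[
\nu\phi_r-2\nu\tau\le I\big((a_{i_u})_u;(b_{i_u})_u\big|\Gamma_r,V\big)\le I(\av;\bv|\Gamma_r)+H(V).
\]
By \eqref{eq:end} and \eqref{eq:small},
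\begin{equation}\label{eq:last}
\phi_r\le4\tau .
\end{equation}

\emph{Information gained in one round.} Fix $s<r$. Take independent uniform variables $\omega_u\in[0,1]$, and condition on them as well. Define $W_u=a_{i_u}\mathbf 1\{\omega_u\le G^s_{i_u}\}$ and $W=(W_u)_u$. Then
\[
H(W_u|\Gamma_s,V)=\langle G^s\hb(F^s)\rangle,\qquad H(W_u|\Gamma_{s+1},V)=\langle G^s\hb(F^{s+1})\rangle .
\]
Use \eqref{eq:tc} at time $s$, subadditivity at time $s+1$, and then the martingale property:
\[
I(W;\Gamma_{s+1}|\Gamma_s,V)\ge\nu\big\langle G^s\big(\hb(F^s)-\hb(F^{s+1})\big)\big\rangle-\nu\tau=\nu\big\langle G^s\,\db(F^{s+1}\|F^s)\big\rangle-\nu\tau .
\]
For fixed indices and fixed $\omega_u$, the pair $(W,V)$ is a function of $(\av,\bv,\Gamma_s)$. So \eqref{eq:sdpi} and \eqref{eq:small} give
\[
I(W;\Gamma_{s+1}|\Gamma_s,V)\le I(W,V;\Gamma_{s+1}|\Gamma_s)\le\eta H(W,V|\Gamma_s)\le\nu\tau+\eta\nu\langle G^s\hb(F^s)\rangle .
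\]
Combining the two bounds, we obtain
\begin{equation}\label{eq:gain}
\big\langle G^s\,\db(F^{s+1}\|F^s)\big\rangle\le\eta\langle G^s\hb(F^s)\rangle+2\tau .
\end{equation}
The same inequality holds with $F$ and $G$ exchanged.

\emph{Decrease of $\phi_s$ in one round.} If random variables $F',G'\in[0,1]$ have means $F,G$, then
\begin{equation}\label{eq:hell}
\EE[F'G']\ge FG-2G\,\EE\,\db(F'\|F)-2F\,\EE\,\db(G'\|G).
\end{equation}
This is clear if $FG=0$. Otherwise put $f=\sqrt{F'/F}$ and $g=\sqrt{G'/G}$, so that $\EE f^2=\EE g^2=1$. Then
\[
\EE[f^2g^2]\ge2\EE[fg]-1=1-\EE(f-g)^2\ge1-2\EE(f-1)^2-2\EE(g-1)^2 .
\]
Divergence dominates squared Hellinger distance, so $F(f-1)^2=(\sqrt{F'}-\sqrt F)^2\le\db(F'\|F)$, and likewise for $g$. Multiplying the last display by $FG$ proves \eqref{eq:hell}.

Apply \eqref{eq:hell} conditionally on $(\Gamma_s,V)$, and use \eqref{eq:gain}. Since $\hb(x)\le x\ln(e/x)$, we have $G\hb(F)+F\hb(G)\le FG\ln(e^2/(FG))$. The function $x\ln(e^2/x)$ is concave, so
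\begin{equation}\label{eq:rec}
\phi_{s+1}\ge\phi_s-2\eta\,\phi_s\ln\frac{e^2}{\phi_s}-8\tau .
\end{equation}

\emph{Iteration.} Suppose that $\phi_0>\delta$, and put $y_s=\ln(e^2/\phi_s)\ge2$. If $y_s\le y^*$, then $\phi_s\ge\phi^*$, and \eqref{eq:const} gives $8\tau\le\eta\phi_s$ and $4\eta y_s\le\frac12$. In that case \eqref{eq:rec} yields
\[
\phi_{s+1}\ge\phi_s(1-4\eta y_s)\ge\phi_se^{-8\eta y_s},\qquad\text{that is,}\qquad y_{s+1}\le(1+8\eta)y_s .
\]
By induction, $y_s\le(1+8\eta)^sy_0\le e^{8\Lambda}y_0\le y^*$ for all $s\le r$. Hence $\phi_r\ge\phi^*>4\tau$, which contradicts \eqref{eq:last}. So $\phi_0\le\delta$.
\end{IEEEproof}

\section{Storage and transmission rates for universal joint SMRA}
\label{sec:univ}

We finally let the length of the stored string depend on the data. As in the universal code of~\cite{DMRK}, the encoder stores the empirical statistics.

\begin{theorem}[Unknown statistics, zero error]\label{th:univ}
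For every $n\ge2$, there is a joint SMRA code with variable-length storage that decodes every input correctly. On an input of joint type $\widehat P$, it stores at most $nS^*(\widehat P)+O(\log n)$ bits and sends at most $nH_{\widehat P}(X_{(k_q)}|Y_q)+O(\log n)$ bits for request $q$. The addresses depend only on $q$ and on a header of $O(\log n)$ bits. The implied constants depend only on $|\Xc|$, $L$ and $\Qc$. For i.i.d.\ sources with any law $P$, these bounds divided by $n$ converge almost surely to $S^*(P)$ and $h_q$.
\end{theorem}

\begin{IEEEproof}
\emph{Random code generation.} Fix a type $\widehat P$, with its common parts and an optimal solution of \eqref{eq:lp}. Use the code of Theorem~\ref{th:iid} with indices of $\lceil nr_A\rceil+c$ bits. The candidates are now the sequences that agree with the side information and whose type is the law of $Z_q$ under $\widehat P$. Given $(Y_q^n,K_\Fc^n)$, each of them has probability $2^{-nH_{\widehat P}(Z_q|Y_q,K_\Fc)}$ under $\widehat P^n$, which bounds their number. By \eqref{eq:sw}, the random code fails on a fixed input of type $\widehat P$ with probability at most $2^{-c}\sum_q2^{|\Ac_q|}$. This is at most $\frac12$ for a suitable constant $c$.

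\emph{Encoding.} Draw $\lfloor nL\log|\Xc|\rfloor+1$ independent codes. By the union bound over the at most $|\Xc|^{nL}$ inputs, for some draw every input of type $\widehat P$ is decoded correctly by one of them. The header gives $\widehat P$ and the number of such a code, and every client reads it first.

\emph{Convergence of the rates.} Almost surely, $\widehat P\to P$, and $\widehat P$ eventually has support $\Omega$. The common parts are then those of $P$, so the right sides of \eqref{eq:lp} converge. The value of this linear program is piecewise linear and continuous on its set of feasible right sides. Hence $S^*(\widehat P)\to S^*(P)$.
\end{IEEEproof}

\section{Conclusion}
Sharing stored bits among sources can lower the storage rate of SMRA at no cost in transmission. At the optimal transmission rates, we have found the minimum storage for all finite-alphabet i.i.d.\ sources with fixed extraction, and for block-positive sources with adaptive extraction. Two questions remain. One is the value of $\Sad$ for sources without full support, where it can be smaller than $\Sfix$. The other is the general trade-off for transmission rates above the conditional entropies. For i.i.d.\ sources and fixed extraction, \eqref{eq:strong} shows that the storage saved is at most proportional to the excess transmission.

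\end{document}
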